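# Iterative α-(de)Blending Without Squared Error: One Noise for Every Metric Loss on Discrete Data with Small Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained with squared error because their samplers are built around the posterior mean. Training with the $l_1$ loss gives a median instead, and biases the samples. We show that changing only the noise can remove this bias, for all metric losses at once.

For data in $\{0,1\}^d$, we construct a source density within $3\varepsilon$ of uniform noise in total variation. It depends on neither the target nor the loss. With this source, iterative α-(de)blending driven by the optimal binary prediction for any metric has total variation error $O(\varepsilon)$, plus twice the largest atom of the target. This holds for every number of steps $T\ge d/\varepsilon^3$, and the first term vanishes as $T\to\infty$. With generic schedules, the result extends to any finite set of data values.

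In contrast, under the $l_1$ loss, every source with independent log-concave coordinates has error exponentially close to 1 on some target with exponentially small atoms. We also show that no source needs fewer than order $d/\log d$ steps when the metric may change between steps. These results concern ideal predictors that depend only on the posterior, and we make no claim about learning them.

## 1 Introduction

*The source is a free choice...* Heitz, Belcour and Chambon [2023] introduced Iterative α-(de)Blending (IADB), which generates data by repeatedly separating a blend of noise and data and blending it again. Like rectified flow [Liu et al. 2023] and stochastic interpolants [Albergo and Vanden-Eijnden 2023], it does not need Gaussian noise.

*...but the loss seems not to be.* Heitz et al. also trained their model with the $l_1$ loss. They obtained the wrong distribution and concluded that $l_2$ training is essential. Theory points the same way, since only Bregman losses always have the conditional mean as their minimizer [Banerjee et al. 2005; Holderrieth et al. 2025]. The $l_1$ loss is nevertheless used in practice [Chen et al. 2021], at a reported cost in diversity [Saharia et al. 2022].

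*Does correct sampling require the mean?* These arguments show that a median gives the wrong *velocity*. They do not show that it must give the wrong *samples*. We find that the answer depends on the source.

- **The usual sources lose modes.** On a two-point target, every metric loss has the same bias. With Gaussian noise, a 60/40 split becomes 82/18 in the limit of many steps. No log-concave source and no schedule repairs this (Theorem 1).
- **One source serves all metrics.** We add a small, heavy-tailed speckle to the density of uniform noise. IADB then samples discrete targets with small atoms accurately, whichever metric its discrete predictions minimize (Theorem 2).
- **The step count is nearly optimal.** On $d$-bit data, $O(d)$ steps suffice at fixed accuracy. Any source with the same guarantee, which allows the metric to vary between steps, needs $\Omega(d/\log d)$ steps (Theorem 3).

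Throughout, $C$ and $c$ are positive absolute constants, logarithms are natural, and TV is total variation distance.

## 2 Deblending with a Metric Loss

*Data and source.* The target $p_1$ is a probability vector on a finite set $\mathcal G\subset\mathbb R^d$ with at least two points, such as all bit strings or all 8-bit images. Its Shannon entropy is $H(p_1)$ and its largest atom is $\|p_1\|_\infty$. The source $p_0$ is a finite-valued density on $\mathbb R^d$.

For independent $x_0\sim p_0$ and $x_1\sim p_1$, the posterior of $x_1$ given the blend $x=(1-\alpha)x_0+\alpha x_1$ is
$$\pi(y)\ \propto\ p_1(y)\,p_0\!\left(\frac{x-\alpha y}{1-\alpha}\right).$$
If all these weights vanish, we set $\pi=p_1$.

*Definition of a **majority rule**.* Let $0\le\eta<1/2$. An $\eta$-majority rule is a sequence of measurable maps $M_t$, from probability vectors on $\mathcal G$ to $\mathcal G$, such that $M_t(\pi)=y$ whenever $\pi(y)>1/2+\eta$. It is unconstrained on other posteriors.

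**Proposition 1:** *metric losses follow the majority.* Let $\rho$ be a metric and $\mathcal L(m)=\sum_z\pi(z)\rho(m,z)$. Then
$$\mathcal L(m)-\mathcal L(y)\ \ge\ (2\pi(y)-1)\,\rho(m,y).$$

**Proof.** The difference $\rho(m,z)-\rho(y,z)$ equals $\rho(m,y)$ for $z=y$. For other $z$ it is at least $-\rho(m,y)$. ∎

Minimizing any metric loss over $\mathcal G$, with ties broken as a function of $\pi$, therefore gives a 0-majority rule. So does minimizing over $\mathbb R^d$ and rounding to $\mathcal G$. If distinct points are at distance at least 1, a rule whose loss is always within $2\eta$ of the minimum is an $\eta$-majority rule.

> **Algorithm 1: IADB with a majority rule**
>
> **Require:** $x_0\sim p_0$ and a schedule $0=\alpha_0<\dots<\alpha_T=1$
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\quad m_t=M_t(\text{posterior at }(x_{\alpha_t},\alpha_t))$
>
> $\quad x_{\alpha_{t+1}}=x_{\alpha_t}+(\alpha_{t+1}-\alpha_t)\,\dfrac{m_t-x_{\alpha_t}}{1-\alpha_t}$
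>
> **return** $x_{\alpha_T}=m_{T-1}$

*Relation to the original algorithm.* Heitz et al. regress on $x_1-x_0=(x_1-x)/(1-\alpha)$. For a norm loss, this is equivalent to regressing on $x_1$. For the $l_1$ loss on a product grid, the coordinatewise lower median is optimal and already lies in $\mathcal G$. In that case Algorithm 1 is exactly their sampler with an $l_1$-optimal network.

*The last prediction keeps its likelihood.* Set $s_t=\alpha_t/(1-\alpha_t)$ and $\Delta_t=s_{t+1}-s_t$. Each step before the last adds $\Delta_tm_t$ to $x_{\alpha_t}/(1-\alpha_t)$. The posterior at step $t$ is thus proportional to $p_1(y)\,p_0(\xi_t(y))$, where
$$\xi_t(y)=x_0+\sum_{i<t}\Delta_i\,(m_i-y).\tag{1}$$
At step $t\ge1$, we call $m_{t-1}$ the *incumbent* and the other points *challengers*. The incumbent is the only point whose position $\xi_t(y)$ has not moved.

*Definition of an **admissible schedule**.* A schedule is admissible if $\alpha_t\le t/T$ and challengers never revisit a position. That is, for all predictions in $\mathcal G$, we have $\xi_t(y)\ne\xi_k(y')$ whenever $k<t$ and $y\ne m_{t-1}$.

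**Proposition 2.** If every point of $\mathcal G$ is a vertex of its convex hull, the uniform schedule $\alpha_t=t/T$ is admissible. For any finite $\mathcal G$, almost every schedule with $\alpha_t\le t/T$ is admissible.

**Proof.** By (1), a revisit means
$$\sum_{i<k}\Delta_i(y'-y)+\sum_{k\le i<t}\Delta_i(m_i-y)=0 .$$
If $y$ is a vertex, every term must vanish, so $m_{t-1}=y$. In general, $m_{t-1}\ne y$ makes this a nontrivial linear equation in the $\Delta_i$. There are finitely many such equations. ∎

The first case includes bit strings, one-hot encodings and finite subsets of a sphere.

## 3 The Usual Sources Lose Modes

Let $\Phi$ be the standard normal distribution function. Log-concave densities are taken upper semicontinuous.

**Theorem 1:** *the bias of metric losses.* In (a) and (b), let $p_1=(1-q)\delta_{y_+}+q\delta_{y_-}$ with $0<q<1/2$, and use any 0-majority rule.

**(a)** If $p_0=\mathcal N(0,\sigma^2I)$, then for every schedule the probability of returning $y_-$ is at most
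$$\Phi\!\left(-\sqrt{2\log\tfrac{1-q}{q}}\right).\tag{2}$$
For the uniform schedule, it converges to (2) as $T\to\infty$.

**(b)** For every log-concave $p_0$ and every schedule, that probability is at most $q/(2-2q)<q$, possibly after exchanging the two points.

**(c)** Let $p_0$ have independent log-concave coordinates, and use the $l_1$ loss on $\{0,1\}^d$. For every schedule there is a target with $\|p_1\|_\infty=(3/4)^d$ whose TV distance from the output is at least $1-2e^{-d/288}$.

| True weight $q$ | 0.49 | 0.40 | 0.25 | 0.10 |
|---|---|---|---|---|
| Generated weight (2) | 0.389 | 0.184 | 0.069 | 0.018 |

*Table 1: Limiting weight of the smaller mode with Gaussian noise, for any metric loss.*

**Proof.** Put $r=q/(1-q)$ and $e=y_--y_+$. The first prediction is $y_+$. By (1), it never changes unless
$$r\,p_0(x_0-se)\ge p_0(x_0)\quad\text{for some }s>0.\tag{3}$$

(a) Let $g=\langle x_0,e\rangle/(\sigma|e|)$, a standard normal variable. Condition (3) says $g\ge\sqrt{2\log(1/r)}$, which gives the bound. If this inequality is strict, then (3) holds strictly on an open interval of $s$. For large $T$ the uniform schedule visits that interval. Ties have probability zero, so the prediction switches to $y_-$ at the first visit. Afterwards the likelihood of $y_-$ is constant, while $\xi_t(y_+)$ moves away from the origin. The switch is therefore final.

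(b) Condition on the line $x_0+\mathbb Re$. The position $X$ on this line has a log-concave density $f$, with a mode that we place at 0. Condition (3) implies $X>0$ and $f(X)\le rf(0)$.

If $x>0$ satisfies $f(x)\le rf(0)$, log-concavity gives $f(x+z)\le rf(z)$ for all $z>0$. Hence (3) has conditional probability at most $r\,\mathbb P(X>0)$. With the two points exchanged, the bound is $r\,\mathbb P(X<0)$. The two unconditional probabilities thus sum to at most $r$, and one of them is at most $r/2$.

(c) For a product target, the coordinates evolve independently. Give each coordinate a minority value of weight $1/4$, chosen by (b) so that it is generated with probability at most $1/6$. Apply Hoeffding's inequality, under both laws, to the event that more than $5d/24$ coordinates take their minority value. ∎

With uniform noise, (3) fails almost surely, and the smaller mode is never generated. We now show that a small perturbation of uniform noise behaves very differently on targets with small atoms.

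## 4 One Source for Every Metric

*Definition of the **speckled source**.* Fix $0<\varepsilon\le1/30$ and an entropy bound $H_0\ge1$. Let $R$ be the diameter of $\mathcal G$ in the maximum norm, and set
$$A=\frac{H_0}{\varepsilon},\qquad T_0=\frac{H_0}{\varepsilon^3},\qquad h(\lambda)=\frac{\varepsilon A}{\lambda^2(A+\log\lambda)^2}\quad(\lambda\ge1).$$
Note that $\int_1^\infty\lambda h(\lambda)\,d\lambda=\varepsilon$. For integers $j\ge1$, let
$$a_j=\int_j^{j+1}h,\qquad Q_j=[-\ell_j,\ell_j]^d,\qquad \ell_j=\frac{dR}{\varepsilon^2}\Big(1+\frac{\log j}{A}\Big)^{1/(4d)} .$$
Let $B_j(x)$ be the indicator that the fractional part of $N_je^{|x|^2}$ is less than $1-e^{-a_j}$. The frequencies $N_j$ are large and are chosen in Appendix A.2. The source is
$$p_0\ \propto\ f=\sum_{j\ge0}f_j,\qquad f_0=\mathbf 1_{Q_1},\qquad f_j=j\,B_j\,\mathbf 1_{Q_j}.\tag{4}$$
It consists of uniform noise plus thin spherical shells whose heights have a heavy tail.

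**Theorem 2:** *sampling with any metric loss.* Fix $\mathcal G$, $\varepsilon$, $H_0$ and an admissible schedule for each $T$. The frequencies can be chosen so that $p_0$ has finite variance, is within $3\varepsilon$ in TV of the uniform density on $Q_1$, and has the following property.

For every $T\ge T_0$, every target on $\mathcal G$ with $H(p_1)\le H_0$, and every $\eta$-majority rule, Algorithm 1 satisfies
$$\mathrm{TV}(\text{output},\,p_1)\ \le\ 2\|p_1\|_\infty+C\eta+e(T).$$
Here $e(T)$ depends on neither the target nor the rule, $e(T)\le C\varepsilon$, and $e(T)\to0$ as $T\to\infty$.

**Proof.** The full proof is in Appendix A. The idea is that the sampler runs a race. Each challenger lands on a new position and draws a nearly independent height, while the incumbent keeps its own. The heights have a tail close to a multiple of $1/\lambda$. As a result, the largest product $p_1(y)\times\text{height}$ over the whole run belongs to $y$ with probability close to $p_1(y)$.

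When this record appears, it usually outweighs all other points together. The rule must then predict it, which freezes its height, and it stays in place until the end. The term $\|p_1\|_\infty$ accounts for the draws that the incumbent misses. ∎

*Binary data.* On $\{0,1\}^d$, take $H_0=d$ and the uniform schedule. One source then covers every target and every metric for all $T\ge d/\varepsilon^3$. On the targets of Theorem 1(c), the limiting error is at most $2(3/4)^d$.

*Other data.* A uniform law on $n$ points of $\mathcal G$ is sampled with error $O(\varepsilon+1/n)$ in $O(\log n/\varepsilon^3)$ steps, in any dimension. A density on $[0,1]^d$ bounded by $K$, rounded to $n$ equal bins per axis, has atoms at most $Kn^{-d}$. It is covered with a generic schedule and $H_0=1+d\log n$.

## 5 How Many Steps Are Needed

**Theorem 3:** *a lower bound for all sources.* Let $d$ be large and $T\le c\,d/\log d$. For every source and every $T$-step schedule, there are a target on $\{0,1\}^d$ with $\|p_1\|_\infty\le2^{-\lfloor d/5\rfloor}$ and a 0-majority rule for which
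$$\mathrm{TV}(\text{output},p_1)\ge1/3.$$
At each step the rule exactly minimizes a metric loss, with a metric that depends on the step.

**Proof.** See Appendix B. We use metrics whose minimizer stays at a fixed point unless one atom holds a large share of the posterior. We then spread half of the target over atoms of about $d/5$ different sizes. A single step has probability only $O(\log d/d)$ of being affected by their locations. ∎

## 6 Discussion

*Other losses.* Heilmann and Ochs [2026] study flow matching with the unsquared Euclidean loss. They identify its velocity as a geometric median and compare it with the mean velocity, leaving estimates for the resulting flow aside. Schofield et al. [2026] observe mode collapse under the $l_1$ loss and attribute it to the median. Theorem 1 quantifies that effect, and Theorem 2 shows that it depends on the noise.

*Other sources.* Zhou et al. [2026] prove convergence rates for smooth non-Gaussian sources with the mean velocity. Their sampler stays close to the blended densities at each step. Our argument controls only the final prediction, so it does not conflict with the characterizations of Bregman losses.

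*Sampling by maximization.* Drawing a sample as the maximizer of randomly perturbed weights is the Gumbel-max trick, used in perturb-and-MAP [Papandreou and Yuille 2011] and A\* sampling [Maddison et al. 2014]. We borrow its Poisson process form. The new point is that a fixed source density can supply the perturbations, and that the IADB update keeps their running maximum under any metric loss.

*Limits of the result.* The source is unbounded and oscillates very fast, and we do not claim that a practical network can learn its posterior. The rule must depend on its input only through the posterior and the step. A small average training loss is not enough for our proof. Convergence is in distribution, and we do not obtain a limiting map. We do not know whether another source can remove the term $\|p_1\|_\infty$.

## 7 Conclusion

We asked whether correct sampling requires the posterior mean. For discrete data with small atoms and ideal predictors, it does not. Metric losses are biased with the usual sources, but a single speckled source corrects all of them with the same sampler. On $d$-bit data it does so in a number of steps that is optimal, for this class of rules, up to a logarithm.

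## A Sampling with the Speckled Source

### A.1 Preliminaries

*Poisson processes.* We use the Mecke formula [Last and Penrose 2017]. For a Poisson process $\Pi$ of intensity $\nu$ and measurable $F\ge0$,
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb E\,F(z,\Pi)\,\nu(dz).$$

**Lemma 1:** *fast phases are independent.* Let $X$ have a density on $\mathbb R^d$, and let $z_1,\dots,z_k$ be distinct. As $N\to\infty$, the vector $(Ne^{|X+z_i|^2}\bmod1)_{i\le k}$ converges in law to the uniform distribution on the torus.

**Proof.** For a nonzero integer vector $(n_i)$, consider
$$\psi(x)=\sum_in_ie^{|x+z_i|^2}=e^{|x|^2}\sum_in_ie^{|z_i|^2}e^{2\langle x,z_i\rangle}.$$
This function is analytic. It is unbounded along any ray on which the $z_i$ have distinct projections, so it is not constant. Hence $\nabla\psi\ne0$ almost everywhere, and $\psi(X)$ has a density. By the Riemann–Lebesgue lemma, $\mathbb E\,e^{2\pi iN\psi(X)}\to0$. All nontrivial Fourier coefficients therefore tend to zero. ∎

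The lemma also applies after conditioning $X$ on any event of positive probability.

### A.2 Choice of the frequencies

Let $\mathcal V(T)$ be the finite set of all displacements $\xi_t(y)-x_0$ that (1) allows for the $T$-step schedule. Let $\mathcal V_j$ be the union of these sets over $T\le e^jT_0$. Put $k(x)=\min\{j:x\in Q_j\}$.

Suppose $N_1,\dots,N_{j-1}$ have been chosen. Let $\mathcal D_j(x)$ list the values $k(x+z)$ and $B_i(x+z)$ for $z\in\mathcal V_j$ and $i<j$. It takes finitely many values on bounded sets. By Lemma 1, we can choose $N_j$ so large that both of the following hold.

1. We have $0<\int f_j\le2ja_j|Q_j|$.
2. For each $0\le i<j$ and $X$ with density proportional to $f_i$, consider the pair $\big(\mathcal D_j(X),(B_j(X+z))_{z\in\mathcal V_j}\big)$. Its law changes by at most $\varepsilon2^{-j}$ in TV if the second entry is replaced by independent Bernoulli$(1-e^{-a_j})$ variables, independent of the first.

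For every $J\ge0$, condition 1 gives
$$\frac1{|Q_1|}\sum_{j>J}\int f_j\ \le\ 2\int_{J+1}^\infty\lambda h(\lambda)\Big(1+\frac{\log\lambda}A\Big)^{1/4}d\lambda\ \le\ 3\varepsilon\Big(1+\frac{\log(J+1)}A\Big)^{-3/4}.\tag{5}$$
So $f$ is integrable. We set it to zero on the null set where the series diverges. Taking $J=0$ shows that $p_0$ is within $3\varepsilon$ of uniform.

For the second moment, the exponent $1/4$ in the integral becomes $1/4+1/(2d)\le3/4$. The integral still converges, so $p_0$ has finite variance.

### A.3 Reduction to a race

Fix $T\ge T_0$ and set
$$n=T-1,\qquad u=\log(T/T_0),\qquad J=\lfloor u\rfloor,\qquad b=1+J^2 .$$
Then $\mathcal V(T)\subset\mathcal V_j$ for all $j>J$, and $f_0+\dots+f_J\le b$.

View $p_0$ as a mixture of its layers $f_j$. Except with probability bounded by (5), $x_0$ comes from a layer $i\le J$.

The run depends on $x_0$ only through $k(x_0+z)$ and the $B_j(x_0+z)$, for $z\in\mathcal V(T)$. Apply condition 2 successively to $j=J+1,J+2,\dots$. At a total cost of $\varepsilon2^{-J}$ in TV, we may treat the $B_j(x_0+z)$ with $j>J$ as independent Bernoulli variables, independent of the remaining data. The bound passes to infinitely many layers because TV on a countable product is the supremum over finite marginals.

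We condition on the remaining data. Attach to each position an independent Poisson process of intensity $h$ on $[1,\infty)$. For $j>J$, realize $B_j$ as the indicator that this process has a point in $[j,j+1)$.

Except with probability $\int_{J+1}^\infty h\le\varepsilon/(J+1)$, the initial height $f(x_0)$ is at most $b$. We condition on the process at $x_0$ and assume this bound.

By admissibility, each challenger occupies a position not inspected before. Different points occupy different positions at each step $t\ge1$, since $s_t>0$. We may therefore draw independent processes $\Pi_{t,y}$ in advance, for $1\le t\le n$ and $y\in\mathcal G$, and use $\Pi_{t,y}$ for challenger $y$ at step $t$. The process $\Pi_{t,m_{t-1}}$ is drawn but unused. The prediction $m_t$ depends only on rows $1,\dots,t$ of this array.

Call row $t$ *interior* if every position possible at step $t$ lies in $Q_{J+1}$. This is determined by the conditioned data. Let $\beta$ be the fraction of rows that are not interior. The height of a challenger satisfies
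$$f(\xi_t(y))\le b+\sum_{\lambda\in\Pi_{t,y}}\lambda,\qquad\text{and in interior rows}\qquad f(\xi_t(y))\ge\max\Pi_{t,y}-b.\tag{6}$$
For the lower bound, a point $\lambda\ge J+1$ switches on layer $\lfloor\lambda\rfloor$, while a smaller point is at most $b$.

### A.4 Outcome of the race

Set $v_0=\varepsilon AT/(A+\log T)^2$. Since $T_0\le A^3$, we have $A+\log T\le4A(1+u)$. It follows that
$$T\ \ge\ v_0\ \ge\ \frac{e^u}{16\,\varepsilon\,(1+u)^2}\ \ge\ 1.\tag{7}$$

**Lemma 2.** In the conditioned model of Appendix A.3,
$$\mathrm{TV}(m_n,p_1)\le2\|p_1\|_\infty+\beta+C\Big(\eta+\frac b{v_0}\Big)+\frac{4H_0}{A+\log v_0}.$$

**Proof.** Ignore labels with $p_1(y)=0$. Give a point $\lambda\in\Pi_{t,y}$ the *value* $p_1(y)\lambda$. In each row, the values with label $y$ have intensity
$$g_y(v)=\frac{\varepsilon A\,p_1(y)}{v^2\,(A+\log(v/p_1(y)))^2},\qquad v\ge p_1(y).$$
Put $g=\sum_yg_y$ and $G(v)=\int_v^\infty g$. The sum of the values in a row has mean $\varepsilon\le1$.

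For $v\ge1$, the inequality $(1+x)^{-2}\ge1-2x$ gives
$$p_1(y)h(v)\Big(1-\frac{2\log(1/p_1(y))}{A+\log v}\Big)\le g_y(v)\le p_1(y)h(v).\tag{8}$$
Since $H(p_1)\le\varepsilon A$, we get $h/2\le g\le h$ on $[1,\infty)$. Also $h(2v)\ge h(v)/16$. Hence
$$G(v)\ge\frac{v\,h(v)}{32}\quad(v\ge1),\qquad nG(v)\ge\frac{v_0}{64\,v}\quad(1\le v\le T).\tag{9}$$

Let $V$ be the largest value in the array, with $V=0$ if the array is empty. Let $t^*$ be its row and $y^*$ its label. The variable $\Gamma=nG(V)$ satisfies $\mathbb P(\Gamma\ge z)\le e^{-z}$. Treating the cases $V<1$, $1\le V\le T$ and $V>T$ separately, (7) and (9) give
$$\min(1,1/V)\le\frac{64(1+\Gamma)}{v_0},\qquad \mathbb P(V<\sqrt{v_0})\le e^{-\sqrt{v_0}/64}\le\frac C{v_0}.\tag{10}$$

*The record has nearly the target law.* Given $V=v\ge1$, the label $y^*$ equals $y$ with probability $g_y(v)/g(v)\ge g_y(v)/h(v)$. By (8), this law is within $2H_0/(A+\log v)$ of $p_1$. With (10),
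$$\mathrm{TV}(y^*,p_1)\le\frac C{v_0}+\frac{4H_0}{A+\log v_0}.\tag{11}$$

*The sampler meets the record.* The row $t^*$ is uniform, so it fails to be interior with probability at most $\beta$. Adding a point to row $t$ does not change $m_{t-1}$. The Mecke formula and (8) therefore give
$$\begin{aligned}\mathbb P(y^*=m_{t^*-1},\,V\ge1)&=\sum_{t=1}^n\int_1^\infty\mathbb E\big[g_{m_{t-1}}(v)\,\mathbf 1_{V<v}\big]\,dv\\&\le2\|p_1\|_\infty\int_1^\infty ng(v)\,e^{-nG(v)}\,dv\ \le\ 2\|p_1\|_\infty.\end{aligned}\tag{12}$$

*A sufficient condition for the record to stay.* Let $S_t$ be the sum of the values in row $t$, leaving out the record. Set $a=3b+S_{t^*}+4\eta V$. Suppose that $t^*$ is interior, that $y^*\ne m_{t^*-1}$, and that
$$S_t<V-a\quad\text{for all }t\ne t^*.\tag{13}$$

By (6), at step $t^*$ the weight $p_1(y^*)f(\xi_{t^*}(y^*))$ is at least $V-b$. The other challengers weigh at most $b+S_{t^*}$ together. The incumbent weighs at most $b$ if it has never moved. Otherwise it weighs at most $b+S_t$, where $t<t^*$ is the step at which it last moved.

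By (13), all points other than $y^*$ together weigh less than $(1-4\eta)(V-b)$. The posterior of $y^*$ thus exceeds $1/2+\eta$, and $m_{t^*}=y^*$. At each later step $t$, the point $y^*$ keeps its weight and the challengers weigh at most $b+S_t$. By induction, $m_n=y^*$.

*The condition is likely.* Condition on $t^*$, $y^*$ and $V=v\ge8$. The other values in each row form independent Poisson processes of intensity $g\mathbf 1_{(0,v)}$. We have $\mathbb E\,a\le4(b+\eta v)$, so
$$\mathbb P(a>v/4)\le16(b/v+\eta).$$
Now fix $a\le v/4$ and a row $t\ne t^*$. There are two ways to have $S_t\ge v-a$.

First, the row may contain a value of at least $v/8$. By the Mecke formula, this case has probability at most
$$\int_{v/8}^vg(z)\,\mathbb P(z+S_t\ge v-a)\,dz\le h(v/8)\,(a+\mathbb ES_t)\le C\,h(v)\,(a+1).$$

Otherwise, the sum $S'$ of the values below $v/8$ is at least $3v/4$. For $0<z\le v$ we have $z^2g(z)\le v^2h(v)(1+\log(v/z))^2$. Therefore
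$$\operatorname{Var}S'\le\int_0^vz^2g(z)\,dz\le5v^3h(v).$$
Since $\mathbb ES'\le1\le v/8$, Chebyshev's inequality gives $\mathbb P(S'>v/4)\le Cvh(v)$.

Give these values independent uniform arrival times, so that their running sum is a compound Poisson process. When it first exceeds $v/4$, it is below $3v/8$. It must then gain more than $v/4$ again. By the strong Markov property, the second case has probability at most $\mathbb P(S'>v/4)^2\le C(vh(v))^2$.

We sum over the rows and use $nvh(v)\le32\Gamma$ from (9). The conditional probability that (13) fails is at most
$$C(1+\Gamma)(b/v+\eta)+C\,\Gamma^2/n .$$
For $V<8$ we use the trivial bound $1\le8\min(1,1/V)$. Averaging with (10) and $1/n\le2/v_0$ shows that (13) fails with probability at most $C(\eta+b/v_0)$. Together with (11) and (12), this proves the lemma. ∎

### A.5 Sum of the errors

Appendix A.3 and Lemma 2 give the bound of Theorem 2, with
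$$e(T)=3\varepsilon\Big(1+\frac{\log(J+1)}A\Big)^{-3/4}+\frac{\varepsilon}{2^J}+\frac\varepsilon{J+1}+\mathbb E\beta+\frac{Cb}{v_0}+\frac{4\varepsilon A}{A+\log v_0},$$
where $\mathbb E\beta$ is taken over $x_0\sim p_0$.

By (7), we have $b/v_0\le16\varepsilon(1+u^2)(1+u)^2e^{-u}$. Every term other than $\mathbb E\beta$ is therefore at most $C\varepsilon$ and tends to zero as $T\to\infty$.

Finally, $|\xi_t(y)-x_0|_\infty\le Rs_t$ and $s_t\le t/(T-t)$. For any $S>0$, at most a fraction $2/S$ of the rows have $s_t>S$. Hence
$$\mathbb E\beta\le\frac2S+\mathbb P\big(|x_0|_\infty>\ell_{J+1}-RS\big).$$
With $S=1/\varepsilon$, the last probability is at most $3\varepsilon+dRS/\ell_1=4\varepsilon$, so $\mathbb E\beta\le6\varepsilon$. Letting $T\to\infty$ and then $S\to\infty$ gives $\mathbb E\beta\to0$, because $\ell_{J+1}\to\infty$. This proves Theorem 2. ∎

## B Lower Bound on the Number of Steps

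Random codebooks were used for diffusion lower bounds by Xun and Price [2026]. Codebooks of geometrically growing sizes appear in arXiv:2612.27482. We adapt them to exact metric minimizers and arbitrary sources.

*The metrics.* Let $\mathcal G'=\{0,1\}^d\setminus\{0\}$. Draw independent thresholds $\tau_t$, uniform on $[1/3,1/2]$. For distinct $y,y'\in\mathcal G'$, set
$$\rho_t(0,y)=1,\qquad\rho_t(y,y')=\frac1{1-\tau_t}.$$
All nonzero distances lie in $[1,2]$, so $\rho_t$ is a metric. For a posterior on $\mathcal G'$, the loss is $1$ at the origin and $(1-\pi(y))/(1-\tau_t)$ at $y$. The minimizer is the heaviest atom if its weight exceeds $\tau_t$, and the origin otherwise. Ties favor the origin and then follow a fixed order.

*The target.* Let $L=\lfloor d/5\rfloor$ and let $U$ be uniform on $\mathcal G'$. For each $k=L+1,\dots,2L$, draw $2^k$ independent words $Y_i\sim U$, each of weight $\omega_i=2^{-k}/(2L)$. Set
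$$p_1=\tfrac12U+\sum_i\omega_i\delta_{Y_i}.$$
There are at most $2^{2L+1}$ words, so they are distinct with probability $1-o(1)$. In that case, for large $d$, we have $p_1(Y_i)\le2\omega_i$ and $\|p_1\|_\infty\le2^{-L}$.

*One step.* Fix likelihoods $w\ge0$ on $\mathcal G'$, scaled so that $\mathbb E_Uw=1$. If they all vanish, our convention amounts to $w=1$. The posterior is $p_1(y)w(y)/S$, where
$$S=\tfrac12+\sum_iZ_i,\qquad Z_i=\omega_iw(Y_i).$$
For every $r>0$,
$$\sum_i\mathbb P(Z_i>r)=\mathbb E_U\sum_k2^k\,\mathbf 1\Big[2^k<\frac w{2Lr}\Big]\le\frac1{Lr}.\tag{14}$$

Define the deterministic number $S^\circ=\frac12+\sum_i\mathbb E[Z_i\mathbf 1_{Z_i\le1/L}]$. By (14), the sum of the truncated terms has variance at most $2/L^2$, and
$$\sum_i\mathbb E\big[\min(1,Z_i)\,\mathbf 1_{Z_i>1/L}\big]\le\frac{1+\log L}L.$$
Hence
$$\mathbb E\min(1,|S-S^\circ|)\le C\,\frac{\log L}L.\tag{15}$$

Let $y^\circ$ be the first maximizer of $w$, and put $z=w(y^\circ)/(2|\mathcal G'|)$. Define the *reference prediction* to be $y^\circ$ if $z/S^\circ>\tau_t$, and the origin otherwise. It does not depend on the words. When the words are distinct, the true prediction can differ from it in only three cases.

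1. The point $y^\circ$ is a word. This has exponentially small probability.
2. Some word has posterior weight above $1/3$. Then some $Z_i>1/12$, which has probability at most $12/L$ by (14).
3. The threshold $\tau_t$ lies between $z/S$ and $z/S^\circ$. Given $S$, this has probability at most $3|\log(S/S^\circ)|\le6|S-S^\circ|$, so (15) applies.

Their total probability is at most $C\log d/d$.

*The whole run.* Run Algorithm 1 with the reference predictions. Its likelihoods at step $t$ are independent of the words and of $\tau_t$. By a union bound, the true run agrees with it except with probability $CT\log d/d+o(1)$.

The reference output is independent of the words, so it is a word with probability $o(1)$. For $T\le c\,d/\log d$, we can therefore fix thresholds and distinct words such that the true output is a word with probability at most $1/6$. The target gives the words mass at least $1/2$, which proves Theorem 3. ∎
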